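# Multilevel Critic-Actor for Average Reward MDPs: Optimal Critic Rates with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A critic-actor algorithm moves its policy faster than its value estimate. For average reward MDPs with a linear critic, Panda and Bhatnagar gave a sample complexity of $\tilde O(\epsilon^{-(2+\delta)})$, and later $\tilde O(\epsilon^{-2})$, for making the mean squared error of the critic at most $\epsilon$. We present an online critic-actor algorithm that needs only $\tilde O(\epsilon^{-4/3})$ samples, with the same actor step-size $t^{-1/2}$ and under weaker assumptions. Optimizing the step-size for the critic gives $\tilde O(\epsilon^{-(1+\delta)})$ for any $\delta>0$. The algorithm uses one Markovian trajectory, and the bounds depend neither on the numbers of states and actions nor on the approximation error. A lower bound shows that the resulting trade-off between actor error and critic error is optimal, up to logarithms, among on-policy algorithms with bounded actor steps. We also show that the original algorithm need not converge under our assumptions, so it has to be modified.

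## 1 Introduction

Actor-critic (AC) methods learn a policy parameter $\theta_t$ together with a value parameter $v_t$. Usually the critic is the faster of the two, so that it stays near the temporal difference (TD) fixed point $v^*(\theta_t)$ of the current policy. Critic-actor (CA) methods, introduced by Bhatnagar, Borkar and Guin (2023), reverse this order.

Panda and Bhatnagar (2025a) studied CA with linear function approximation and average reward. For actor and critic step-sizes of orders $t^{-\nu}$ and $t^{-\sigma'}$, where $\nu<\sigma'$, their main theorem states that

$$\frac1T\sum_{k<T}E\|v_k-v^*(\theta_k)\|^2=\tilde O\big(T^{\sigma'-2\nu}+T^{2\sigma'-\nu-1}+T^{2\sigma'-3\nu}\big).\tag{1}$$

No choice of exponents makes this smaller than $T^{-1/2}$.

We show that a slow critic can do considerably better. Most of the motion of a fast actor is noise that largely cancels over time. Our critic therefore learns $v^*$ at a rarely changed anchor policy. It adds corrections for a chain of anchors that lie closer and closer to $\theta_t$. Fine corrections have few samples to learn from, but their variance is small.

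**Main Contributions:**

(a) For every $\nu\in(0,1)$ we obtain critic error $\tilde O(T^{-\sigma})$, where $\sigma=\min\{3\nu/2,(1+\nu)/2\}$. At $\nu=1/2$ this is $\tilde O(T^{-3/4})$, and the mean squared policy gradient is $\tilde O(T^{-1/2})$.

(b) These rates use an eligibility trace in the actor. If the original one-step actor is kept, the critic error has one more term, $\tilde O(\epsilon_{\rm app}T^{-\nu})$. The bound is still polynomially smaller than (1) for every $\sigma'>\nu$.

(c) We prove that the exponent $\sigma$ is optimal for $\nu\ge1/2$, and that the one-step actor cannot avoid the term $T^{-\nu}$.

(d) We give an MDP on which no slow critic can track the one-step actor.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm. The letter $C$ denotes constants that depend only on $U_r,\lambda,b,\rho,B,K,\nu,c_\alpha$, all defined below. The notation $\tilde O$ hides such constants and fixed powers of logarithms. The history is $\mathcal F_k=\sigma(s_0,a_0,\dots,s_k)$.

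## 2 Related Work

Table 1 lists the closest results. The best earlier CA bound is that of Panda and Bhatnagar (2025b), who separate the two step-sizes by a logarithmic factor.

| Reference | Algorithm | Actor step-size | Samples for critic error $\epsilon$ |
|---|---|---|---|
| Wu et al. (2020) | Two-timescale AC | $t^{-3/5}$ | $\tilde O(\epsilon^{-5/2})$ |
| Chen and Zhao (2023) | Single-timescale AC | $T^{-1/2}$ | $\tilde O(\epsilon^{-2})$, up to approximation error |
| Panda and Bhatnagar (2025a) | CA | $t^{-1/2}$ | $\tilde O(\epsilon^{-(2+\delta)})$ |
| Panda and Bhatnagar (2025b) | CA | $(\log t/t)^{1/2}$ | $\tilde O(\epsilon^{-2})$ |
| **This paper** | Multilevel CA | $t^{-1/2}$ | $\tilde O(\epsilon^{-4/3})$ |
| **This paper** | Multilevel CA | $t^{-\nu}$, $\nu$ near 1 | $\tilde O(\epsilon^{-(1+\delta)})$ |

*Table 1: Average reward results under Markovian sampling.*

Kumar et al. (2026) and Hamza and Chen (2026) obtain $\epsilon^{-2}$ complexities for policy optimality, which is a different criterion. Dong, Wang and Cui (2026) use importance weights to reduce the variance of the actor, and refit a least-squares critic on each frame of data. Walton (2020) and Khodadadian (2026) study the tracking of value functions that change over time.

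Several of our tools come from earlier work:

- Telescoping sums of coupled stochastic approximations are due to Frikha (2016), following Giles (2008).
- Reference points at several scales appear in nested and tree-based variance reduction (Zhou, Xu and Gu 2018; Arora et al. 2023).
- Products of likelihood ratios in TD learning go back to Precup, Sutton and Dasgupta (2001). Barakat, Fatkhullin and He (2023) bound such products by limiting the distance between policies.
- Traces in the actor are due to Kimura and Kobayashi (1998).
- Keeping one sample per mixing time is a standard device (Nagaraj et al. 2020).

What we add is a critic whose levels are reset by the displacement of the actor, an analysis that counts these resets, and the lower bounds.

## 3 The Framework and Algorithm

### 3.1 Markov Decision Process

The MDP has finite state and action spaces, transition kernel $P$, and rewards $|r(s,a)|\le U_r$. The policies $\pi_\theta$, $\theta\in\mathbb R^d$, are positive and differentiable, with score $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$.

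Let $P_\theta$ be the state kernel under $\pi_\theta$ and $\mu_\theta$ its stationary law. We write $E_\theta$ for expectation over the stationary chain and $o=(s,a,s')$ for a transition. With $r_\theta(s)=\sum_a\pi_\theta(a|s)r(s,a)$, the average reward and the differential value function are

$$L(\theta)=\mu_\theta r_\theta,\qquad V^\theta=\sum_{i\ge0}\big(P_\theta^ir_\theta-L(\theta)\big).$$

The policy gradient theorem (Sutton et al. 1999) states that

$$\nabla L(\theta)=E_\theta\big[(r(s,a)+V^\theta(s'))\,\psi_\theta(s,a)\big].\tag{2}$$

### 3.2 Function Approximation

We approximate $V^\theta(s)$ by $\phi(s)^\top v$, where $\phi(s)\in\mathbb R^{d_1}$. The TD fixed point $v^*(\theta)$ solves

$$\mathbf A_\theta v+E_\theta[(r-L(\theta))\phi(s)]=0,\qquad \mathbf A_\theta=E_\theta[\phi(s)(\phi(s')-\phi(s))^\top].$$

The critic estimates the pair $x^*(\theta)=(L(\theta),v^*(\theta))$. For $x=(\ell,v)$, define the TD error and the TD(0) direction by

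$$\delta(o,x)=r(s,a)-\ell+(\phi(s')-\phi(s))^\top v,\qquad F(o,x)=\Big(\frac{r(s,a)-\ell}{\lambda},\ \delta(o,x)\phi(s)\Big).$$

The constants $\lambda$, $\rho$ and $B$ used in this section are those of the assumptions in Section 4. We measure approximation error by the bias it causes in the one-step actor:

$$\epsilon_{\rm app}=\sup_\theta\big\|E_\theta[\delta(o,x^*(\theta))\psi_\theta(s,a)]-\nabla L(\theta)\big\|.$$

By (2), this is at most $B\sup_\theta E_\theta|\phi(s)^\top v^*(\theta)-V^\theta(s)|$.

### 3.3 Multilevel Critic-Actor Algorithm

Fix $\nu\in(0,1)$ and $c_\alpha>0$, and set

$$\alpha_k=\frac{c_\alpha}{(1+k)^\nu},\qquad \sigma=\min\Big\{\frac{3\nu}2,\frac{1+\nu}2\Big\},\qquad \beta_i=\frac{8}{\lambda(i+i_*)},\qquad i_*=\frac{2^{17}}{\lambda^4}.$$

Note that $\nu<\sigma<1$. Time is divided into stages $n=1,2,\dots$. Stage $n$ consists of $N$ blocks of $\tau$ transitions and uses levels $j=0,\dots,J$ with radii $R_j$, where

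$$N=2^n,\qquad \tau=1+\Big\lceil \frac n{\log_2(1/\rho)}\Big\rceil,\qquad J=\Big\lceil\frac{\sigma n}2\Big\rceil,\qquad R_j=\frac{2^{-j}}{B\tau}.$$

Level $j$ stores an anchor $\vartheta_j$, two TD iterates $u_j$ and $u_j'$, and a counter $i_j$. Let $\Gamma$ be the projection onto the centred ball of radius $U=3U_r/\lambda$. This ball contains every $x^*(\theta)$.

**Algorithm 1.** For each block, starting at time $t$, do the following.

1. **Reset.** Let $j_0$ be the least $j$ with $\|\theta_t-\vartheta_j\|>R_j$. Take $j_0=0$ in the first block of a stage, and $j_0=J+1$ if there is no such $j$. For all $j\ge j_0$, set $\vartheta_j=\theta_t$, $u_j=u_j'=0$ and $i_j=0$.

2. **Read the critic.** For all $k$ in the block, set
$$x_k=(L_k,v_k)=\Gamma\Big(\sum_{j=0}^J(u_j-u'_j)\Big).$$

3. **Update the actor.** For $k=t,\dots,t+\tau-1$, draw $a_k\sim\pi_{\theta_k}(\cdot|s_k)$, observe $o_k=(s_k,a_k,s_{k+1})$, and set
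$$\theta_{k+1}=\theta_k+\alpha_kg_k,\qquad g_k=\delta(o_k,x_k)\sum_{l=\max(0,k-m+1)}^k\psi_{\theta_l}(s_l,a_l).$$

4. **Update the levels.** Let $o=o_{t+\tau-1}$ and $w(\vartheta)=\prod_{k=t}^{t+\tau-1}\pi_\vartheta(a_k|s_k)/\pi_{\theta_k}(a_k|s_k)$. Set
$$u_j\leftarrow u_j+\beta_{i_j}w(\vartheta_j)F(o,u_j)\quad(j\ge0),$$
$$u_j'\leftarrow u_j'+\beta_{i_j}w(\vartheta_{j-1})F(o,u_j')\quad(j\ge1),$$
and increase every counter by one.

We allow two choices of $m$. The *trace actor* uses $m=\tau$. The *one-step actor* uses $m=1$ and is the actor of Panda and Bhatnagar (2025a). Put $\epsilon_0=0$ for the trace actor and $\epsilon_0=\epsilon_{\rm app}$ for the one-step actor.

The iterate $u_0$ estimates $x^*(\vartheta_0)$, and $u_j-u_j'$ estimates $x^*(\vartheta_j)-x^*(\vartheta_{j-1})$. The algorithm stores $O(\log t)$ vectors. Each transition costs $O(\log t)$ policy evaluations and vector operations.

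## 4 Finite-Time Analysis

**Assumption 4.1.** $\|\phi(s)\|\le1$ for all $s$.

**Assumption 4.2.** There is $\lambda\in(0,1]$ with $v^\top\mathbf A_\theta v\le-\lambda\|v\|^2$ for all $\theta$ and $v$.

**Assumption 4.3.** There are $b>0$ and $\rho\in(0,1)$ with $d_{TV}(P_\theta^i(s,\cdot),\mu_\theta)\le b\rho^i$ for all $\theta$, $s$ and $i\ge0$.

**Assumption 4.4.** There are $B,K>0$ such that, for all $s,a,\theta,\theta'$,
$$\|\psi_\theta(s,a)\|\le B,\qquad \|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le K\|\theta-\theta'\|.$$

The first three assumptions are those of Panda and Bhatnagar (2025a). We drop their smoothness assumptions on $\mu_\theta$ and $V^\theta$.

Their Lipschitz condition compares scores at *different* state-action pairs. Taking $\theta=\theta'$ in it makes the score constant in $(s,a)$, and hence zero. Read literally, it therefore allows only policies that do not depend on $\theta$. Their later paper uses our Lipschitz condition, but its assumption also requires the rank-one matrix $\psi\psi^\top$ to be uniformly positive definite. We need neither restriction.

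### 4.1 Sample Complexity Results

The theorems in this section and the next concern Algorithm 1 under Assumptions 4.1–4.4.

**Theorem 4.5 (Convergence of the actor).**
$$\frac1T\sum_{k<T}E\|\nabla L(\theta_k)\|^2\le\tilde O(T^{\nu-1}+T^{-\nu})+C\epsilon_0^2.$$

**Theorem 4.6 (Convergence of the critic and the average reward estimate).**
$$\frac1T\sum_{k<T}E\big[\|v_k-v^*(\theta_k)\|^2+(L_k-L(\theta_k))^2\big]=\tilde O\big(T^{-\sigma}+\epsilon_0T^{-\nu}\big).\tag{3}$$
Moreover,
$$\frac1T\sum_{k<T}E\|x_{k+1}-x_k\|=\tilde O\big(T^{-\sigma}+T^{-5\nu/4}+\epsilon_0T^{-\nu}\big).\tag{4}$$

*Proof sketch.* Between two resets, level $j$ accumulates squared error $\tilde O(4^{-j})$, however long that period lasts. Suppose the drift of the actor has total length $X$ and its noise has quadratic variation $Y$. Then level $j$ is reset about $2^jX+4^jY$ times, so the total squared error is about $X+Y$. Theorem 4.5 bounds $X$, and $Y$ is of smaller order than this bound. Appendix A has the full proofs.

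Take the trace actor with $\nu=1/2$. The critic error is then at most $\epsilon$ after $T=\tilde O(\epsilon^{-4/3})$ samples. With either actor, taking $\nu$ close to one gives $T=\tilde O(\epsilon^{-(1+\delta)})$, at the price of a weaker bound in Theorem 4.5.

**Remark 4.7.** The gains $\beta_i$ restart at resets, so the separation of timescales holds on average and not at every step. When $\epsilon_0=0$, (4) shows that the mean movement of the critic is polynomially smaller than $\alpha_T$. At $\nu=1/2$ it is $\tilde O(T^{-5/8})$.

## 5 Asymptotic Convergence Analysis

Let $\kappa=\sigma$ if $\epsilon_0=0$, and $\kappa=\nu$ otherwise.

**Theorem 5.1.** Almost surely, with a random constant,
$$\frac1T\sum_{k<T}\|x_k-x^*(\theta_k)\|^2=\tilde O(T^{-\kappa}).$$
Suppose further that $1-\kappa<\omega<\nu$, and let $\bar x_t$ be the mean of the last $\lceil t^\omega\rceil$ critic iterates. Then $\|\bar x_t-x^*(\theta_t)\|\to0$ almost surely.

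Such an $\omega$ exists whenever $\nu>1/2$. For the trace actor, $\nu>2/5$ suffices.

## 6 Lower Bounds

Let $\mathcal C$ be the class of problems that satisfy our assumptions with $U_r=3$, $\lambda=b=1$, $\rho=1/2$ and $B=K=4$.

Call an algorithm *incremental* if $\theta_0=0$, $\|\theta_{k+1}-\theta_k\|\le1$ and $a_k\sim\pi_{\theta_k}(\cdot|s_k)$. Its iterates may be arbitrary randomized functions of the history, and it may know everything except $P$. Algorithm 1, started at $\theta_0=0$, is incremental on $\mathcal C$ when $c_\alpha$ is small enough. By the *critic error* we mean the left side of (1).

**Theorem 6.1.**

(a) There is an absolute constant $c>0$ such that the following holds for $T\ge3$ and $0<\epsilon_a\le c$. Suppose an incremental algorithm has $\frac1T\sum_{k<T}E\|\nabla L(\theta_k)\|^2\le\epsilon_a$ on every problem in $\mathcal C$. Then, on some problem in $\mathcal C$, its critic error is at least
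$$\frac{c}{T\sqrt{\epsilon_a}\,\log^3T}.$$

(b) Suppose an incremental algorithm uses the one-step actor with $\alpha_k=c_\alpha(1+k)^{-\nu}$ and any critic with $\|x_k\|\le U$. Then its worst-case critic error over $\mathcal C$ is $\Omega(T^{-\nu}/\log^3T)$.

For $\nu\ge1/2$, the trace actor has $\epsilon_a=\tilde O(T^{\nu-1})$. By part (a), any incremental algorithm with this guarantee has critic error at least $T^{-(1+\nu)/2}$, up to logarithms. This matches (3). The hard problems have a number of actions that grows with $T$, so the theorem concerns bounds that, like ours, do not depend on the size of the MDP.

The next result explains why we change the original algorithm.

**Proposition 6.2.** There is a problem in $\mathcal C$ with the following property. Run the one-step actor with any step-sizes such that $\alpha_k\downarrow0$ and $k\alpha_k\to\infty$. Let $(L_k,v_k)$ be any uniformly bounded adapted sequence with
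$$\frac1T\sum_{k<T}\frac{E|v_{k+1}-v_k|}{\alpha_k}\to0.$$
Then the critic error has limit inferior at least $1/8$.

This covers a projected TD(0) critic with any step-size that is $o(\alpha_k)$. Hence (1) does not extend to Assumptions 4.1–4.4 for the original algorithm.

## 7 Future Work

Algorithm 1 needs bounds on $\lambda$, $\rho$, $B$ and $U_r$, and we have not optimized constants or logarithms. An adaptive version and an empirical study would be useful. We also leave open whether $\sigma=3\nu/2$ is sharp for $\nu<1/2$, and whether Theorem 6.1(a) holds for actors that may take arbitrarily large steps.

## A Appendix: Upper Bounds

### A.1 Preliminaries

Write $F(o,x)=G(o)x+F(o,0)$, so that $\|G(o)\|\le4/\lambda$. Define
$$M_m(\theta,x)=E_\theta\Big[\delta(o_{m-1},x)\sum_{l<m}\psi_\theta(s_l,a_l)\Big].$$

**Lemma 1.**

(i) $E_\theta F(o,x^*(\theta))=0$ and $x^\top E_\theta[G]x\le-\frac\lambda2\|x\|^2$.

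(ii) The maps $x^*$ and $\nabla L$ are bounded by $C$ and are $C$-Lipschitz.

(iii) If $\|x\|\le U$, then
$$\|M_1(\theta,x)-\nabla L(\theta)\|\le\epsilon_{\rm app}+B\|x-x^*(\theta)\|,\qquad \|M_\tau(\theta,x)-\nabla L(\theta)\|\le C/N.$$

*Proof.* (i) The identity is the definition of $x^*$. As in Tsitsiklis and Van Roy (1999),
$$x^\top E_\theta[G]x\le-\frac{\ell^2}\lambda+|\ell|\|v\|-\lambda\|v\|^2\le-\frac{\ell^2}{2\lambda}-\frac\lambda2\|v\|^2\le-\frac\lambda2\|x\|^2.$$

(ii) Since $\sum_a\|\nabla\pi_\theta(a|s)\|\le B$, we have
$$\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_1\le B\|\theta-\theta'\|.\tag{5}$$
Also, $\mu_\theta-\mu_{\theta'}=\sum_{i\ge0}\mu_\theta(P_\theta-P_{\theta'})P_{\theta'}^i$. With (5) and Assumption 4.3, this shows that the stationary law of $o$ is $C$-Lipschitz in total variation. The claim for $x^*$ now follows from (i) and
$$E_\theta[G]\big(x^*(\theta')-x^*(\theta)\big)=(E_\theta-E_{\theta'})F(o,x^*(\theta')).$$

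Assumption 4.3 gives $\|V^\theta\|_\infty\le C$. The difference $h=V^\theta-V^{\theta'}$ solves
$$(I-P_\theta)h=f:=r_\theta-r_{\theta'}-L(\theta)+L(\theta')+(P_\theta-P_{\theta'})V^{\theta'}.$$
Therefore $\mu_\theta f=0$ and $h=(\mu_{\theta'}-\mu_\theta)V^{\theta'}+\sum_{i\ge0}P_\theta^if$. So $\|h\|_\infty\le C\|\theta-\theta'\|$. The claim for $\nabla L$ follows from (2).

(iii) Write $\psi=\psi_\theta(s_0,a_0)$. Stationarity, telescoping and $E_\theta[\psi|s_0]=0$ give
$$M_m(\theta,x)=E_\theta\Big[\psi\sum_{l<m}\delta(o_l,x)\Big]=E_\theta\Big[\psi\Big(\sum_{l<m}r(s_l,a_l)+\phi(s_m)^\top v\Big)\Big].$$
By (2) and the Bellman equation, $\nabla L(\theta)$ is the same expression with $V^\theta(s_m)$ in place of $\phi(s_m)^\top v$. Hence
$$M_m(\theta,x)-\nabla L(\theta)=E_\theta\big[\psi\,(\phi(s_m)^\top v-V^\theta(s_m))\big].$$
For $m=1$, compare this with its value at $v=v^*(\theta)$. For $m=\tau$, the law of $s_\tau$ given $(s_0,a_0)$ is within $b\rho^{\tau-1}\le b/N$ of $\mu_\theta$, and $E_\theta\psi=0$. ∎

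Now fix a stage $n\ge2$. Let $\mathcal I$ be its set of $N\tau$ time indices, and put $\alpha=N^{-\nu}$. We write $\lesssim$ for an inequality that holds up to $C$ times a fixed power of $n$.

Every $k\in\mathcal I$ satisfies $N\tau/4\le1+k\le2N\tau$. Thus $\alpha\lesssim\alpha_k\le C\alpha$, and the step-sizes within the stage differ by a factor of at most 8. Since $\|g_k\|\le C\tau$,
$$\|\theta_{k+1}-\theta_k\|\le\Delta:=C\tau\alpha.$$

We may assume that $B\tau^2\Delta\le1$ and $8b/(\lambda N)\le\lambda/4$. These conditions exclude only an initial set of stages of total length at most $C$. Those stages contribute at most $C$ to each sum in Theorems 4.5 and 4.6.

**Lemma 2.** In a block starting at time $t$, after the reset step:

(i) $w(\vartheta_j)\le e^2$.

(ii) For $j\ge1$, $|w(\vartheta_j)-w(\vartheta_{j-1})|+\|x^*(\vartheta_j)-x^*(\vartheta_{j-1})\|\le C2^{-j}$.

(iii) For every vector- or matrix-valued function $f$ determined by $\mathcal F_t$,
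$$\big\|E[w(\vartheta_j)f(o_{t+\tau-1})\mid\mathcal F_t]-E_{\vartheta_j}f(o)\big\|\le\frac{2b}N\sup_o\|f(o)\|.$$

*Proof.* After the reset step, $\|\theta_t-\vartheta_j\|\le R_j$ for all $j$. Since $\log\pi_\theta(a|s)$ is $B$-Lipschitz,
$$|\log w(\vartheta_j)|\le B\tau(R_0+\tau\Delta)\le2.$$
This proves (i). Next, $\|\vartheta_j-\vartheta_{j-1}\|\le3R_j$, so the logarithms of the two weights differ by at most $3\cdot2^{-j}$. With (i) and Lemma 1(ii), this proves (ii).

For (iii), multiply the conditional probability of a path through the block by $w(\vartheta_j)$. The factors $\pi_{\theta_k}(a_k|s_k)$ cancel, even though $\theta_k$ depends on the path. What remains is the probability of the path under the fixed policy $\pi_{\vartheta_j}$, started at $s_t$. Now apply Assumption 4.3 and $\rho^{\tau-1}\le1/N$. ∎

### A.2 The Error of the Levels

Define the error of level $j$ by $\bar y=u_0-x^*(\vartheta_0)$ if $j=0$, and otherwise by
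$$\bar y=\big(u_j-x^*(\vartheta_j)\big)-\big(u'_j-x^*(\vartheta_{j-1})\big).$$

Fix a level $j$ and a block, and number the blocks from there on by $i=0,1,\dots$. Let $\chi_i$ be the indicator that block $i$ is in the stage, that level $j$ is reset in block 0, and that it is not reset in blocks $1,\dots,i$.

Then $\chi_i$ is known at the start of block $i$, and $\chi_{i+1}\le\chi_i$. A reset of level $j-1$ also resets level $j$, so both anchors stay fixed while $\chi_i=1$. On $\{\chi_i=1\}$, let $\bar y_i$ and $\bar y_{i+1}$ be the errors before and after the update in block $i$. Put $p=E\chi_0$.

**Lemma 3.**
$$E\big[\chi_i\|\bar y_i\|^2\big]\le\frac{Cp\,4^{-j}}{i+1},\qquad E\big[\chi_i\|\bar y_{i+1}-\bar y_i\|\big]\le\frac{Cp\,2^{-j}}{i+1}.$$

*Proof.* Only $i<N$ matters. Let $E_i$ denote conditional expectation at the start of block $i$.

*Step 1: a general recursion.* Suppose that, on $\{\chi_i=1\}$,
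$$y_{i+1}=y_i+\beta_i\big(wG(o)y_i+\zeta_i\big),\tag{6}$$
where $w$ is the weight of one of the anchors. Suppose also that
$$E[\chi_0\|y_0\|^2]\le Q,\qquad E[\chi_i\|\zeta_i\|^2]\le Q,\qquad E[\chi_i\|E_i\zeta_i\|^2]\le\frac Q{i+1}.$$
We claim that $E[\chi_i\|y_i\|^2]\le CQ/(i+1)$.

Lemmas 1(i) and 2 give $y^\top E_i[wG]y\le-\frac\lambda4\|y\|^2$ and $\|wG\|\le30/\lambda$. The choice of $i_*$ gives $2\beta_i(30/\lambda)^2\le\lambda/8$. Expand the square in (6) and use
$$2\langle y_i,E_i\zeta_i\rangle\le\frac\lambda8\|y_i\|^2+\frac8\lambda\|E_i\zeta_i\|^2.$$
This gives
$$E_i\|y_{i+1}\|^2\le\Big(1-\frac{\lambda\beta_i}4\Big)\|y_i\|^2+\frac{8\beta_i}\lambda\|E_i\zeta_i\|^2+2\beta_i^2E_i\|\zeta_i\|^2.$$
Multiply by $\chi_i$ and use $\chi_{i+1}\le\chi_i$. The numbers $A_i=E[\chi_i\|y_i\|^2]$ then satisfy
$$A_{i+1}\le\Big(1-\frac2{i+i_*}\Big)A_i+\frac{CQ}{(i+i_*)^2}.$$
Enlarge $C$ so that $C\ge i_*$. Since $(l-1)/l^2\le1/(l+1)$, induction gives $A_i\le CQ/(i+i_*)$.

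*Step 2: a single iterate.* The error of one TD iterate with anchor $\vartheta$ satisfies (6) with $\zeta_i=w(\vartheta)F(o,x^*(\vartheta))$. Here $\|\zeta_i\|\le C$, and $\|E_i\zeta_i\|\le C/N$ by Lemmas 1(i) and 2(iii). So Step 1 applies with $Q=Cp$. This proves the first bound for $j=0$.

*Step 3: a pair.* Let $j\ge1$. Write $w=w(\vartheta_j)$ and $w'=w(\vartheta_{j-1})$, and let $y_i'$ be the error of $u_j'$. Then $\bar y_i$ satisfies (6) with
$$\zeta_i=(w-w')G(o)y_i'+wF(o,x^*(\vartheta_j))-w'F(o,x^*(\vartheta_{j-1})).$$
Lemma 2 gives
$$\|\bar y_0\|\le C2^{-j},\qquad\|\zeta_i\|\le C2^{-j}(1+\|y_i'\|),\qquad\|E_i\zeta_i\|\le C2^{-j}\|y_i'\|+C/N.$$
Step 2 gives $E[\chi_i\|y_i'\|^2]\le Cp/(i+1)$. Also, $4^j\le4N$ implies $N^{-2}\le4^{1-j}/(i+1)$. Hence Step 1 applies with $Q=Cp4^{-j}$, which proves the first bound.

Finally, for every $j\ge0$ we have $\|\bar y_{i+1}-\bar y_i\|\le\beta_i(C\|\bar y_i\|+\|\zeta_i\|)$. The second bound follows from the Cauchy–Schwarz inequality and $E\chi_i\le p$. ∎

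Let $\mathcal N(R)$ be the largest number of disjoint intervals $[k,l)\subseteq\mathcal I$ with $\|\theta_l-\theta_k\|>R$. Define
$$Z=\sum_{k\in\mathcal I}E\|x_k-x^*(\theta_k)\|^2,\qquad W=\sum_{k\in\mathcal I}E\|x_{k+1}-x_k\|.$$

**Lemma 4.**
$$Z\lesssim N^{1-\sigma}+\sum_{j=0}^J4^{-j}E\mathcal N(R_j),\qquad W\lesssim1+\sum_{j=0}^J2^{-j}E\mathcal N(R_j).$$
In particular, $Z+W\lesssim N\alpha$.

*Proof.* Let $n_j$ be the number of resets of level $j$ in the stage. Apart from the first, each has $j_0=j'$ for some $j'\le j$. The actor has then moved more than $R_{j'}\ge R_j$ since level $j'$ was last reset. For fixed $j'$, these time intervals are disjoint. Therefore
$$n_j\le1+(j+1)\mathcal N(R_j).\tag{7}$$

Sum Lemma 3 over $i<N$ and over the starting block. The probabilities $p$ add up to $En_j$. So the squared errors of level $j$, summed over all blocks, have expectation $\lesssim4^{-j}En_j$. The norms of its updates have expected sum $\lesssim2^{-j}En_j$.

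The errors of the levels add up to $\sum_j(u_j-u_j')-x^*(\vartheta_J)$. For $k$ in the current block, $\sigma<2\nu$ gives
$$\|x^*(\vartheta_J)-x^*(\theta_k)\|^2\le C(R_J+\tau\Delta)^2\lesssim N^{-\sigma}.$$
The map $\Gamma$ is non-expansive and fixes $x^*(\theta_k)$. The bound on $Z$ follows from (7) and Cauchy–Schwarz over the $J+2$ terms.

At a reset, $u_j-u_j'$ jumps to zero. This jump is at most the total norm of its updates since the previous reset. The jump of $x_k$ at the end of the stage is at most $2U$. With (7), this proves the bound on $W$.

The last assertion follows from $\mathcal N(R)\le N\tau\Delta/R$ and $\sigma>\nu$. ∎

### A.3 Convergence of the Actor

For $k\in\mathcal I$, put $k'=k-2\tau$. Let $\xi_k=g_k-E[g_k|\mathcal F_{k'}]$ if $k'\in\mathcal I$, and $\xi_k=0$ otherwise. Define $e_k$ by
$$g_k=\nabla L(\theta_k)+\xi_k+e_k.\tag{8}$$
Both $\|\xi_k\|$ and $\|e_k\|$ are at most $C\tau$.

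**Lemma 5.** $\sum_{k\in\mathcal I}E\|e_k\|^2\le2\epsilon_0^2|\mathcal I|+\tilde O(N\alpha)$.

*Proof.* The first $2\tau$ indices contribute $\lesssim1$. For the others, we freeze the parameters at time $k'$, as in Zou, Xu and Liang (2019). We make three replacements in $E[g_k|\mathcal F_{k'}]$.

1. Replace $x_k$ by $x_{k'}$, and each score by the score at $\theta_{k'}$. This changes $g_k$ by at most $C\tau(\|x_k-x_{k'}\|+\tau\Delta)$.
2. Replace the trajectory from time $k'$ on by one generated by $\pi_{\theta_{k'}}$. By (5), the two can be coupled to agree up to $s_{k+1}$ except with probability $C\tau^2\Delta$.
3. Replace the law of $s_{k-m+1}$ by $\mu_{\theta_{k'}}$. Since $k-m+1-k'>\tau$, this costs at most $b/N$ in total variation.

The result is $M_m(\theta_{k'},x_{k'})$. Lemma 1(ii) and (iii), with $1/N\le\alpha$, now give
$$\big(\|e_k\|-\epsilon_0\big)_+\lesssim\alpha+E\big[\|x_k-x_{k'}\|\,\big|\,\mathcal F_{k'}\big]+\|x_{k'}-x^*(\theta_{k'})\|.$$
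Square this, take expectations and sum, using
$$\|x_k-x_{k'}\|^2\le2U\sum_{l=k'}^{k-1}\|x_{l+1}-x_l\|.$$
The total is $\lesssim N\alpha^2+W+Z$, which is $\lesssim N\alpha$ by Lemma 4. ∎

**Proof of Theorem 4.5.** By smoothness of $L$ and (8),
$$L(\theta_{k+1})-L(\theta_k)\ge\frac{\alpha_k}2\big(\|\nabla L(\theta_k)\|^2-\|e_k\|^2\big)+\alpha_k\langle\nabla L(\theta_k),\xi_k\rangle-C\Delta^2.$$
If $k'\in\mathcal I$, then $E[\xi_k|\mathcal F_{k'}]=0$, and so
$$|E\langle\nabla L(\theta_k),\xi_k\rangle|=|E\langle\nabla L(\theta_k)-\nabla L(\theta_{k'}),\xi_k\rangle|\lesssim\alpha.$$
Sum over $\mathcal I$ and use $|L|\le U_r$ and Lemma 5. Dividing by the smallest step-size of the stage gives
$$\sum_{k\in\mathcal I}E\|\nabla L(\theta_k)\|^2\le\tilde O(N^\nu+N^{1-\nu})+C\epsilon_0^2|\mathcal I|.\tag{9}$$
Only $O(\log T)$ stages meet $[0,T)$, and their total length is at most $CT$. Adding (9) over these stages proves the theorem. ∎

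### A.4 Convergence of the Critic

We now use (9) to sharpen the crude bound on $\mathcal N$ from Lemma 4.

**Lemma 6.** For every $R>0$,
$$E\mathcal N(R)\lesssim\frac{N^{1-\sigma}+\epsilon_0N^{1-\nu}}R+\frac{N^{1-2\nu}}{R^2}.$$

*Proof.* For an interval $\mathcal J\subseteq\mathcal I$, let $S(\mathcal J)=\sum_{k\in\mathcal J}\alpha_k\xi_k$. Put
$$X=\sum_{k\in\mathcal I}\alpha_k\|\nabla L(\theta_k)+e_k\|,\qquad Y=\max\sum_i\|S(\mathcal J_i)\|^2,$$
where the maximum is over families of disjoint intervals.

Suppose the actor moves more than $R$ over an interval $\mathcal J$. By (8), either $\mathcal J$ contributes at least $R/2$ to $X$, or $\|S(\mathcal J)\|\ge R/2$. Hence
$$\mathcal N(R)\le2X/R+4Y/R^2.$$

By Cauchy–Schwarz, (9) and Lemma 5,
$$EX\lesssim N^{-\nu}\sqrt{N\big(N^\nu+N^{1-\nu}+\epsilon_0^2N\big)}\lesssim N^{1-\sigma}+\epsilon_0N^{1-\nu}.$$

For $Y$ we use the dyadic argument of Rademacher and Menshov. Let $H=1+\lceil\log_2|\mathcal I|\rceil$. Every interval is a disjoint union of at most $2H$ dyadic intervals, and disjoint intervals use different ones. Therefore
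$$Y\le2H\sum_{\mathcal J\subseteq\mathcal I\ \rm dyadic}\|S(\mathcal J)\|^2.$$
The variable $\xi_k$ is $\mathcal F_{k+1}$-measurable, so $E\langle\xi_k,\xi_l\rangle=0$ whenever $l-k>2\tau$. This gives $E\|S(\mathcal J)\|^2\lesssim\alpha^2|\mathcal J|$. Summing over the at most $H$ dyadic scales gives $EY\lesssim N\alpha^2$. ∎

**Proof of Theorem 4.6.** Insert Lemma 6 into Lemma 4. Since $1/R_j\lesssim2^j$ and $2^J\le2N^{\sigma/2}$,
$$Z\lesssim N^{1-\sigma}+\epsilon_0N^{1-\nu}+N^{1-2\nu},\qquad W\lesssim N^{1-\sigma}+\epsilon_0N^{1-\nu}+N^{1-2\nu+\sigma/2}.$$
Now use $\sigma\le3\nu/2$ and add over the stages that meet $[0,T)$. Terms with a negative exponent add up to $\tilde O(1)$, which $T^{1-\sigma}$ absorbs. Dividing by $T$ gives (3) and (4). ∎

### A.5 Asymptotic Analysis

**Proof of Theorem 5.1.** For some fixed $q$, the total squared error in stage $n$ has mean at most $Cn^q2^{n(1-\kappa)}$. By Markov's inequality and the Borel–Cantelli lemma, it is almost surely at most $n^{q+2}2^{n(1-\kappa)}$ for all large $n$. Adding over stages proves the first claim.

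Over the last $\lceil t^\omega\rceil$ steps, the actor moves by $\tilde O(t^{\omega-\nu})$. By convexity, Lemma 1(ii) and the first claim, almost surely
$$\|\bar x_t-x^*(\theta_t)\|^2=\tilde O\big(t^{1-\kappa-\omega}+t^{2(\omega-\nu)}\big)\to0.\qquad∎$$

## B Appendix: Lower Bounds

In this appendix, $c$ and $C$ are positive absolute constants.

### B.1 The Construction

Fix an integer $D\ge1$ and numbers $p_i\in(0,1)$ for $|i|\le D$. A state is $(y,q,z)\in\{0,1\}\times\{\pm1\}^2\times\{\pm1\}$, and its feature is $\phi=z$. An action is $(i,q')\in\{-D,\dots,D\}\times\{\pm1\}^2$. The next state is $(y',q',z')$, where $y'$ is Bernoulli$(p_i)$ and $z'$ is an independent fair sign.

The policy has a scalar parameter $\theta$ and ignores the state. It draws $i$, $q_1'$ and $q_2'$ independently, with
$$\Pr(i)=f_\theta(i)\propto\frac1{\cosh(\theta-i)},\qquad Eq_1'=\tfrac12\cos\theta,\qquad Eq_2'=\tfrac12\sin\theta.$$

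The chain is stationary after one step, and $\mathbf A_\theta=-1$. The score of $i$ is $\tanh(i-\theta)$ minus its mean. This score and its derivative are bounded by 2. The score of each sign and its derivative are bounded by 1. So each of the following rewards gives a problem in $\mathcal C$. In each case $v^*(\theta)=E_\theta[rz]$.

| Reward | $L(\theta)$ | $v^*(\theta)$ |
|---|---|---|
| $r^{(1)}=i/D+yz$ | $\sum_if_\theta(i)\,i/D$ | $\sum_if_\theta(i)p_i$ |
| $r^{(2)}=q_1q_2'-q_2q_1'+yz$ | $0$ | $\sum_if_\theta(i)p_i$ |
| $r^{(3)}=q_1q_2'-q_2q_1'+q_1z$ | $0$ | $\frac12\cos\theta$ |

Consider the one-step actor with a bounded critic and reward $r^{(2)}$ or $r^{(3)}$. With $q$ read from $s_k$,
$$E[g_k|\mathcal F_k]=\tfrac12(q_1\cos\theta_k+q_2\sin\theta_k).$$
Also, $E[q|\mathcal F_{k-1}]=\frac12(\cos\theta_{k-1},\sin\theta_{k-1})$ and $|\theta_k-\theta_{k-1}|=O(\alpha_{k-1})$. Hence, uniformly in $D$ and $(p_i)$,
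$$E[g_k|\mathcal F_{k-1}]=\tfrac14+O(\alpha_{k-1}).\tag{10}$$

### B.2 The Cost of Travelling

**Lemma 7.** Use reward $r^{(1)}$ or $r^{(2)}$, and draw the $p_i$ independently and uniformly from $(0,1)$. Let $T\ge3$. Suppose an incremental algorithm satisfies $\Pr(\max_{k<T}|\theta_k|\ge D)\ge1/2$. Then
$$\sum_{k<T}E(v_k-v^*(\theta_k))^2\ge\frac{cD}{\log^3T}.$$

*Proof.* Include any internal randomness of the algorithm in $\mathcal F_0$.

*Step 1: posterior variance.* The likelihood factorizes over $i$, so given $\mathcal F_k$ the $p_i$ are independent Beta variables. Let $\hat p_{k,i}$ be their means, and let $n_i$ be the number of times that $i$ is drawn before time $T$. The formula for the Beta variance gives
$$\sum_{k<T}E(v_k-v^*(\theta_k))^2\ge E\sum_i\sum_{k<T}f_{\theta_k}(i)^2\,\frac{\hat p_{k,i}(1-\hat p_{k,i})}{n_i+3}.\tag{11}$$

*Step 2: peaks.* Let $[\theta]$ be the index nearest to $\theta$, with ties rounded up. Since $e^{-|x|}\le1/\cosh x\le2e^{-|x|}$,
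$$ce^{-|i-[\theta]|}\le f_\theta(i)\le Ce^{-|i-[\theta]|}.\tag{12}$$
Let $T_i=\#\{k<T:[\theta_k]=i\}$. Call $i$ a *peak* if $T_i\ge1$ and $T_l\le T_ie^{|l-i|/2}$ for all $l$. By (12), a peak satisfies
$$\Lambda_i:=\sum_{k<T}f_{\theta_k}(i)\le CT_i,\qquad\sum_{k<T}f_{\theta_k}(i)^2\ge cT_i.\tag{13}$$

Suppose $T_l\ge1$. By the triangle inequality, any maximizer of $i\mapsto T_ie^{-|i-l|/2}$ is a peak. It lies within $2\log T$ of $l$, because $T_i\le T$.

If the actor reaches distance $D$, then at least $D$ indices have $T_l\ge1$, since its steps are at most one. There are then at least $D/(5\log T)$ peaks. So the expected number of peaks is at least $D/(10\log T)$.

*Step 3: good indices.* Put $\eta=1/(540\log T)$. Call $i$ *good* if $\hat p_{k,i}\in[\eta,1-\eta]$ for all $k<T$ and
$$n_i\log2\le\Lambda_i+\log(1/\eta).$$

At the first time that $\hat p_{k,i}<\eta$, Markov's inequality gives the event $\{p_i\le2\eta\}$ posterior probability at least $1/2$. Its prior probability is $2\eta$, so such a time occurs with probability at most $4\eta$. The same bound holds for $\hat p_{k,i}>1-\eta$.

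Successive conditioning and $1+x\le e^x$ give $E[2^{n_i}e^{-\Lambda_i}]\le1$. So the condition on $n_i$ fails with probability at most $\eta$.

The expected number of indices that are not good is therefore at most $9\eta(2D+1)\le D/(20\log T)$.

*Step 4: conclusion.* The expected number of good peaks is at least $D/(20\log T)$. By (13), a good peak has $n_i+3\le CT_i\log(1/\eta)$. It therefore contributes at least $c\eta/\log(1/\eta)\ge c/\log^2T$ to (11). ∎

### B.3 Proofs of the Results of Section 6

**Proof of Theorem 6.1.** (a) Use $r^{(1)}$. For independent $i,l\sim f_\theta$,
$$L'(\theta)=\frac1{2D}E\big[(i-l)\big(\tanh(i-\theta)-\tanh(l-\theta)\big)\big].$$
The integrand is nonnegative. For $|\theta|\le D$, keep only two consecutive indices that enclose $\theta$. By (12), $L'(\theta)\ge c_1/D$ for an absolute constant $c_1>0$.

Take $D=\lfloor c_1/(2\sqrt{\epsilon_a})\rfloor$, which is at least one when $\epsilon_a\le c_1^2/4$. Then $L'^2\ge4\epsilon_a$ on $[-D,D]$. By the assumed guarantee, the actor stays in this interval for all $k<T$ with probability at most $1/4$, whatever the $p_i$ are. So Lemma 7 applies. Some choice of $(p_i)$ has error at least the prior average, which proves (a).

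(b) Use $r^{(2)}$, and put $\Sigma=\sum_{k<T-1}\alpha_k$. The variables $g_k-E[g_k|\mathcal F_{k-1}]$ are bounded, and they are orthogonal at lags of two or more. By (10),
$$E|\theta_{T-1}-\Sigma/4|=O\Big(1+\sum_{k<T}\alpha_k^2\Big)=o(\Sigma),$$
uniformly in $D$ and $(p_i)$. For large $T$, Lemma 7 therefore applies with $D=\lfloor\Sigma/8\rfloor=\Theta(T^{1-\nu})$. ∎

**Proof of Proposition 6.2.** Use $r^{(3)}$ with $D=1$ and $p_i=1/2$. Define
$$H_k=\tfrac1{16}\sin2\theta_k-v_k\sin\theta_k,\qquad h_k=\tfrac18\cos2\theta_k-v_k\cos\theta_k,\qquad \gamma_k=E|v_{k+1}-v_k|.$$
Then $(v_k-v^*(\theta_k))^2=v_k^2+\frac18+h_k$. So it suffices to show that $\sum_{k<T}Eh_k=o(T)$.

Taylor's formula gives
$$E[H_{k+1}-H_k]=\alpha_kE[h_kg_k]+O(\alpha_k^2+\gamma_k).$$
We have $E|h_k-h_{k-1}|=O(\alpha_{k-1}+\gamma_{k-1})$. Replace $h_k$ by $h_{k-1}$, apply (10), and change back. This gives
$$E[h_kg_k]=\tfrac14Eh_k+O(\alpha_{k-1}+\gamma_{k-1}).$$
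Therefore
$$\frac14\sum_{k=1}^{T-1}Eh_k=\sum_{k=1}^{T-1}\frac{E[H_{k+1}-H_k]}{\alpha_k}+O\Big(\sum_{k<T}\big(\alpha_k+\gamma_k/\alpha_k\big)\Big).$$
Since $H_k$ is bounded, summation by parts shows that the first term is $O(1/\alpha_T)=o(T)$. The second term is $o(T)$ by hypothesis. ∎
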